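\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\eL}{\epsilon_{\mathrm L}}

\begin{document}

\title{Differential Privacy of Projection Operator Measurements via the Exact Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum circuit is run finitely many times, and the resulting shot noise hides part of its input. Li et al.\ stated a privacy budget for this noise, derived from a normal approximation and the three-sigma rule. Their theorem is false as stated, even within that approximation, so it cannot be proved at full strength. In this paper, we prove a corrected theorem by a shorter argument. The exact privacy loss is an affine function of the number of ones observed, and one integral together with Hoeffding's inequality bounds it for every number of shots. The same identity gives a necessary and sufficient condition for the original formula to be an $(\epsilon,\delta)$ budget for all numbers of shots. We also settle the claim in its original normal model and treat circuits with depolarizing noise.
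\end{abstract}

\section{Introduction}
Quantum algorithms may be run on sensitive data, and their outputs can reveal that data. Differential privacy (DP) \cite{DR14} limits this leakage by requiring adjacent inputs to produce similar output distributions. Zhou and Ying \cite{ZY17} extended it to quantum differential privacy (QDP) and showed that circuit noise can provide it.

Li, Zhao, Zhang, Zhong, Pan and Zhang \cite{Li23} proposed to use the sampling error of the measurement instead. Let a projector of rank $r$ be measured in $n$ shots, on either of two inputs at trace distance at most $d$. Let $\mu$ be the smaller of its two expectation values. Their main result \cite[Theorem~1]{Li23} asserts $\epsilon$-DP with budget
\begin{equation}\label{eq:li}
\eL=\frac{dr}{\mu(1-\mu)}\left[\frac92(1-2\mu)+\frac32\sqrt n+\frac{dr(\mu+dr)n}{1-\mu}\right].
\end{equation}
Their derivation replaces the two output laws by normal laws with unequal variances. It evaluates the resulting quadratic at the ends of a three-sigma window and concludes with an estimate that is not displayed. The formula is restated in \cite{Song25}. We know of no other derivation and no earlier correction.

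However, the assertion is false. The budget \eqref{eq:li} can be negative. For the values $\mu=0.15$, $d=0.1$, $r=1$, taken from the simulations in \cite{Li23}, pure DP fails at $n=15$. For the same values and large $n$, the budget fails with any fixed $\delta<1$, and it also fails in the normal model. The statement therefore needs both a failure probability and a different last term.

Our method is the classical one of splitting the privacy loss into its mean and a concentrated fluctuation. It is due to Dwork, Rothblum and Vadhan \cite{DRV10}. The closest versions are the bounded-range composition theorems of Durfee and Rogers \cite{DuR19} and of Dong, Durfee and Rogers \cite{DDR20}, which also use Hoeffding's bound. Binomial laws with data-dependent success probabilities are analyzed in \cite{COK22,Jin23}, and repeated quantum measurements for counting queries in \cite{MAB26}. We claim no novelty for the method. Our contributions are as follows.
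\begin{itemize}
\item We give a short, self-contained proof of a corrected theorem for the true output law. It uses no central limit theorem, normal density or quadratic estimate, and the rank $r$ drops out.
\item We determine when \eqref{eq:li} itself is valid for all $n$, both for the true law and in the model of \cite{Li23}. We give single-qubit counterexamples to the unrestricted claim.
\end{itemize}

Section II fixes the notation. Section III contains the theorems and their proofs, and Section IV the counterexamples. Section V concludes. An appendix sharpens one constant to the confidence level $0.997$ used in \cite{Li23}.

\section{Preliminaries}
This section collects the standard facts that we use.

\subsection{Quantum Computing}
States are density operators on a space of dimension $D$, and a circuit is a completely positive trace-preserving map $\mathcal E$. States $\rho,\sigma$ are \emph{adjacent} if $\tau(\rho,\sigma)=\frac12\Tr|\rho-\sigma|\le d$.

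\subsection{Quantum Measurement}
Fix a projector $M$ of rank $r\ge1$ and adjacent states $\rho,\sigma$. Put
\[
\mu_0=\Tr[M\mathcal E(\rho)],\qquad \mu_1=\Tr[M\mathcal E(\sigma)],
\]
naming the states so that $\mu_1\le\mu_0$. We write
\[
\mu=\mu_1,\qquad h=\mu_0-\mu_1,\qquad v=\mu(1-\mu),
\]
and assume $0<\mu<1$, as \eqref{eq:li} requires. We have $0\le\mathcal E^\dagger(M)\le I$, and the positive part of $\rho-\sigma$ has trace $\tau(\rho,\sigma)$. Hence
\begin{equation}\label{eq:gap}
h=\Tr[\mathcal E^\dagger(M)(\rho-\sigma)]\le d.
\end{equation}
The budget \eqref{eq:li} is $\eL=drB/v+sn$, where
\[
B=\frac92(1-2\mu)+\frac32\sqrt n,\qquad s=\frac{(dr)^2(\mu+dr)}{v(1-\mu)}.
\]

Each shot measures $\{M,I-M\}$ on a fresh copy of the circuit output and returns one bit. The record of $n$ shots has law $P_{\mu_0}$ or $P_{\mu_1}$, where $P_a$ is the law of $n$ independent bits of mean $a$. Let $K$ be the number of ones. The output analyzed in \cite{Li23} is $K/n$, with $M$ a projector of largest rank in the measurement. Our guarantees cover the whole record of bits, and our counterexamples use only $K/n$.

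Hoeffding's bounds \cite{H63} state that, for $\theta,T\ge0$,
\begin{equation}\label{eq:hoef}
\begin{aligned}
\mathbb E_a\,e^{\theta(K-na)}&\le e^{n\theta^2/8},\\
P_a(K-na>T)&\le e^{-2T^2/n}.
\end{aligned}
\end{equation}
Indeed, the logarithm of the expectation and its first derivative vanish at $\theta=0$. Its second derivative is $nq(1-q)\le n/4$, where $q=ae^\theta/(1-a+ae^\theta)$. This gives the first bound, and Markov's inequality with $\theta=4T/n$ gives the second.

\subsection{From Classical to Quantum Differential Privacy}
The budget \eqref{eq:li} depends on the two states through $\mu$, so we state the definition of \cite{DR14,ZY17} for one pair at a time.

\begin{Definition}
The $n$-shot measurement is $(\epsilon,\delta)$-private on $\rho,\sigma$ if every set $S$ of records satisfies
\[
P_{\mu_0}(S)\le e^\epsilon P_{\mu_1}(S)+\delta,\quad
P_{\mu_1}(S)\le e^\epsilon P_{\mu_0}(S)+\delta.
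\]
It satisfies $(\epsilon,\delta)$-QDP if this holds for all adjacent pairs. The case $\delta=0$ is called pure.
\end{Definition}

Replacing $M$ by $I-M$ flips every bit and does not affect privacy. We can therefore always label the outcomes so that $\mu_0+\mu_1\le1$, with $\mu$ computed after the relabeling.

\section{Quantum Differential Privacy from Shot Noise}
We begin with a circuit in which shot noise is the only protection. We prove the corrected budget and compare it with \eqref{eq:li}, and then add depolarizing noise. Write
\[
\kl(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},
\]
and let $\kappa=\max\{\kl(\mu_0,\mu_1),\kl(\mu_1,\mu_0)\}$.

\begin{Theorem}\label{thm:main}
Label the outcomes so that $\mu_0+\mu_1\le1$. Then $\kappa\le d^2/(2v)$, and for all $n\ge1$ and $T\ge0$ the $n$-shot measurement is $(n\kappa+dT/v,\ e^{-2T^2/n})$-private on $\rho,\sigma$. In particular, for $0<\delta<1$ it is $(\epsilon,\delta)$-private on $\rho,\sigma$ with
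\begin{equation}\label{eq:main}
\epsilon=\frac{d}{\mu(1-\mu)}\left[\sqrt{\frac n2\ln\frac1\delta}+\frac{nd}{2}\right].
\end{equation}
\end{Theorem}

\begin{proof}
The two required inequalities compare $P_a$ with $P_b$ for $(a,b)=(\mu_0,\mu_1)$ and, after flipping the bits, for $(a,b)=(1-\mu_1,1-\mu_0)$. In both cases $a-b=h$ and $[b,a]\subseteq[\mu,1-\mu]$, so $t(1-t)\ge v$ on $[b,a]$.

A record has probability $t^K(1-t)^{n-K}$ under $P_t$. Integrating the logarithmic derivative gives its privacy loss $L=\ln(P_a/P_b)$ exactly:
\begin{equation}\label{eq:loss}
L=\int_b^a\frac{K-nt}{t(1-t)}\,\mathrm dt=\lambda(K-na)+n\kl(a,b),
\end{equation}
where
\begin{equation}\label{eq:coef}
\begin{aligned}
0\le\lambda&=\int_b^a\frac{\mathrm dt}{t(1-t)}\le\frac hv,\\
\kl(a,b)&=\int_b^a\frac{a-t}{t(1-t)}\,\mathrm dt\le\frac{h^2}{2v}.
\end{aligned}
\end{equation}
By \eqref{eq:gap}, $\kappa\le d^2/(2v)$, and every record with $K-na\le T$ has $L\le n\kappa+dT/v$. By \eqref{eq:hoef}, the other records have total $P_a$-probability at most $e^{-2T^2/n}$. Thus every $S$ satisfies
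\[
P_a(S)\le e^{n\kappa+dT/v}P_b(S)+e^{-2T^2/n}.
\]
Taking $T=\sqrt{(n/2)\ln(1/\delta)}$ gives \eqref{eq:main}.
\end{proof}

The choice $T=B\ge\frac32\sqrt n$ puts the corrected budget in the form of \eqref{eq:li}:
\begin{equation}\label{eq:star}
\epsilon_*=\frac{d}{\mu(1-\mu)}\left[\frac92(1-2\mu)+\frac32\sqrt n+\frac{dn}{2}\right],
\end{equation}
with $\delta=e^{-9/2}<0.0112$. The rank has disappeared, and $\frac12$ replaces the factor $(\mu+dr)/(1-\mu)$. The next theorem says exactly when the original formula may be kept.

\begin{Theorem}\label{thm:range}
Suppose $\mu_0+\mu_1\le1$.
\begin{enumerate}
\item[(i)] If $\kappa\le s$, the measurement is $(\eL,e^{-9/2})$-private on $\rho,\sigma$ for every $n$. This is the case whenever $3\mu+2dr\ge1$.
\item[(ii)] If $\kappa>s$, then for every $\delta<1$ and all sufficiently large $n$ it is not $(\eL,\delta)$-private on $\rho,\sigma$, even if only $K/n$ is released.
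\end{enumerate}
\end{Theorem}

\begin{proof}
For (i), take $T=B$ in Theorem~\ref{thm:main} and note that $n\kappa+dB/v\le\eL$. The condition $3\mu+2dr\ge1$ means $(\mu+dr)/(1-\mu)\ge\frac12$, so it gives $s\ge d^2/(2v)\ge\kappa$.

For (ii), take the pair $(a,b)$ above with $\kl(a,b)=\kappa$, and fix $c\in(s,\kappa)$. The event $S=\{L>cn\}$ depends only on $K$, and $P_b(S)\le e^{-cn}$. Since $\eL=sn+O(\sqrt n)$, we get $e^{\eL}P_b(S)\to0$. But $P_a(S)\to1$ by \eqref{eq:loss} and the law of large numbers.
\end{proof}

The proof of (ii) excludes every budget whose growth rate in $n$ is below $\kappa$. For fixed $\mu<\frac12$ and $h=d\to0$, \eqref{eq:coef} gives $\kappa\sim d^2/(2v)$. Hence no smaller constant can replace the $\frac12$ in the last term of \eqref{eq:star}. The appendix lowers $e^{-9/2}$ to $0.003$, both for \eqref{eq:star} and in (i).

One may instead read \cite[Theorem~1]{Li23} as asserting only the inequality that its proof aims at. Put $v_0=\mu_0(1-\mu_0)$. The quadratic in \cite[Eq.~(8)]{Li23} is
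\[
G(x)=\frac{n(x-\mu_1)^2}{2v}-\frac{n(x-\mu_0)^2}{2v_0},
\]
the log ratio of the two normal densities without their normalizing constants. The intended inequality is $G\le\eL$ on the window $|x-\mu_0|\le3\sqrt{v_0/n}$. The results above do not need this model, but one substitution settles it too.

\begin{Theorem}\label{thm:normal}
Suppose $\mu_0<1$. Let $n\ge1$ if $\mu\le\frac12$, and $n\ge9$ otherwise. Then on the whole window
\begin{equation}\label{eq:normal}
G(x)\le\frac hv\left[B+\frac{nh}2\right]\le\epsilon_*.
\end{equation}
Moreover, $G\le\eL$ on the window for all these $n$ if and only if $h^2/(2v)\le s$. The condition $3\mu+2dr\ge1$ is sufficient for this, and it is necessary when $h=dr>0$.
\end{Theorem}

\begin{proof}
Put $x=\mu_0+3y\sqrt{v_0/n}$ with $|y|\le1$. Since $v_0-v=h(1-2\mu-h)$,
\[
G=\frac hv\left[\frac92y^2(1-2\mu-h)+3y\sqrt{nv_0}+\frac{nh}2\right].
\]
If $\mu\le\frac12$, the first two terms in the bracket sum to at most $B$, because $v_0\le\frac14$. Otherwise put $w=2\mu-1>0$, so that $4v_0\le1-w^2$. As $n\ge9$, we have $\frac92(1-y^2)\le\frac32\sqrt n\sqrt{1-y^2}$. The two terms then sum to at most
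\[
-\frac92w+\frac32\sqrt n\left(w\sqrt{1-y^2}+|y|\sqrt{1-w^2}\right),
\]
which is at most $B$ by Cauchy--Schwarz. In both cases $B\ge0$, so \eqref{eq:normal} follows from \eqref{eq:gap}.

If $h^2/(2v)\le s$, the middle term of \eqref{eq:normal} is at most $\eL$. If not, $G(\mu_0)=nh^2/(2v)$ exceeds $\eL$ for large $n$. Finally, for $d>0$ the inequality $(dr)^2/(2v)\le s$ is equivalent to $3\mu+2dr\ge1$.
\end{proof}

The restriction on $n$ cannot be dropped. For each $n\le8$ we have $B<0$ when $\mu$ is close to $1$. For small $d>0$, both $\eL$ and $\epsilon_*$ are then negative, while $G(\mu_0)\ge0$.

We now let the circuit end with depolarizing noise, $\omega\mapsto(1-p)\omega+pI/D$. This gives a budget that does not depend on the states.

\begin{Theorem}
Let $0<p\le1$, $0<r<D$ and $\gamma=p\min\{r,D-r\}/D$. For $0<\delta<1$, the noisy $n$-shot measurement satisfies $(\epsilon,\delta)$-QDP with
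\[
\epsilon=\frac{(1-p)d}{\gamma(1-\gamma)}\left[\sqrt{\frac n2\ln\frac1\delta}+\frac{n(1-p)d}{2}\right].
\]
\end{Theorem}

\begin{proof}
The noise changes $\mu_i$ to $(1-p)\mu_i+pr/D$. Thus $h\le(1-p)d$, and both outcomes have probability at least $\gamma$ under both states. After relabeling, $\gamma\le\mu\le\frac12$, so $v\ge\gamma(1-\gamma)$. The proof of Theorem~\ref{thm:main} uses $d$ only as an upper bound for $h$, so \eqref{eq:main} applies with $(1-p)d$.
\end{proof}

\section{Numerical Examples}
All examples use one qubit, the identity circuit, $M=|1\rangle\langle1|$, and the states $\mathrm{diag}(1-\mu_i,\mu_i)$. Thus $r=1$, and we take $d=h$, which is their trace distance.

\subsection{The Role of the Number of Shots}
Let $\mu_1=0.15$ and $\mu_0=0.25$. Then
\[
\eL=\frac{40}{51}\left(3.15+\frac32\sqrt n+\frac n{34}\right).
\]
This pair refutes three readings of \cite[Theorem~1]{Li23}.

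\emph{Pure privacy.} The largest absolute privacy loss is $n\ln(5/3)$, attained at $K=n$. At $n=15$ it exceeds $7.66$, whereas $\eL<7.38$.

\emph{Approximate privacy.} Here $\kappa=\frac14\ln\frac53+\frac34\ln\frac{15}{17}>0.033$, whereas $s=20/867<0.024$. So Theorem~\ref{thm:range}(ii) applies.

\emph{The normal model.} At the center of the window, $G(\mu_0)=2n/51$. At $n=10^4$ this exceeds $392$, whereas $\eL<351$. The omitted normalizing constants change $G$ by less than $0.2$.

Table~\ref{tab} compares the budgets. For the $5$ to $15$ shots recommended in \cite{Li23}, Theorem~\ref{thm:main} with $\delta=0.003$ gives a smaller budget than \eqref{eq:li}.

\begin{table}[ht]
\centering
\caption{Budgets for $\mu_1=0.15$ and $\mu_0=0.25$.}\label{tab}
\begin{tabular}{rrrr}
\hline
$n$ & $\eL$ & Least pure budget & \eqref{eq:main}, $\delta=0.003$\\
\hline
5 & 5.22 & 2.55 & 3.19\\
10 & 6.42 & 5.11 & 4.62\\
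15 & 7.37 & 7.66 & 5.77\\
50 & 11.94 & 25.54 & 11.41\\
$10^4$ & 350.8 & 5108.3 & 525.8\\
\hline
\end{tabular}
\end{table}

\subsection{The Role of the Outcome Probabilities}
Let $\mu_1=0.9$, $\mu_0=0.91$ and $n=1$. Then
\[
\eL=\tfrac19(-3.6+1.5+0.091)<0.
\]
The set of all outcomes violates pure privacy with a negative budget. So the claim also fails under the single-shot definition \cite[Definition~2]{Li23}. If instead $\mu_0+\mu_1\le1$, that reading holds for $\{M,I-M\}$: every single-shot probability ratio is at most $1+d/\mu$, and $\eL\ge d/\mu$.

The labeling also matters for large $n$. If $\mu_1=\frac12$ and $\mu_0=1$, the event $K<n$ has probabilities $1-2^{-n}$ and $0$. No finite budget then works with $\delta<\frac12$, although \eqref{eq:li} is finite.

\section{Conclusion and Discussions}
The shot-noise theorem of \cite{Li23} does not hold as printed, but its underlying idea is correct. The privacy of $n$ shots follows from the identity \eqref{eq:loss} and Hoeffding's inequality, with no approximation. For $\mu_0+\mu_1\le1$, the corrected budget \eqref{eq:star} always holds with $\delta=0.003$. The original budget does so for all $n$ exactly when $\kappa\le s$.

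Like the derivation in \cite{Li23}, our results concern the outcomes of one projector. If further outcomes are released, their probabilities must enter the budget, since one of them may be possible under $\rho$ and impossible under $\sigma$.

\appendix[The Confidence Level $0.997$]
Theorems 1--4 do not depend on this refinement. It uses an inequality of Zubkov and Serov \cite{ZS13}, which goes back to Alfers and Dinges. For $0<a<1$ and an integer $k$ with $na<k<n$,
\begin{equation}\label{eq:zs}
P_a(K>k)\le1-\Phi\left(\sqrt{2n\kl(k/n,a)}\right),
\end{equation}
where $\Phi$ is the standard normal distribution function.

\begin{Proposition}
If $\mu_0+\mu_1\le1$, the measurement is $(n\kappa+dB/v,\ 0.003)$-private on $\rho,\sigma$ for every $n$.
\end{Proposition}

\begin{proof}
Keep $a,b,\lambda,L$ from the proof of Theorem~\ref{thm:main}. Put $\epsilon=n\kappa+dB/v$ and $u=1-2\mu$, so that $0\le h\le u$.

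Suppose first that $\sqrt n/8+9u/2\ge1$. As in that proof, it suffices to bound $P_a(K>k)$ for $k=\lfloor na+B\rfloor$. This probability is zero if $k\ge n$. Otherwise we use $k-na>B-1\ge\frac{11}8\sqrt n$. The integral in \eqref{eq:coef} and $t(1-t)\le\frac14$ give $\kl(k/n,a)\ge2(k/n-a)^2$. So \eqref{eq:zs} bounds the probability by $1-\Phi(2.75)<0.003$.

Now suppose that $\sqrt n/8+9u/2<1$. Then $u<\frac29$, and $u\sqrt n<\frac49$ by the AM--GM inequality. With $\theta=6/\sqrt n$, we obtain
\[
\lambda\le\frac hv\le\frac{4u}{1-u^2}\le5u<\theta.
\]
Let $Y=K-na-\frac32\sqrt n$, so that $L-\epsilon\le\lambda Y$. We use the inequality $(1-1/z)_+\le z/4$ for $z>0$, a case of the moment-to-privacy conversion in \cite{CKS20}. With \eqref{eq:hoef}, it gives, for every $S$,
\begin{align*}
P_a(S)-e^\epsilon P_b(S)&\le\mathbb E_a(1-e^{\epsilon-L})_+\\
&\le\mathbb E_a(1-e^{-\theta Y})_+\\
&\le\tfrac14\mathbb E_a\,e^{\theta Y}\le\tfrac14e^{-9/2}<0.003.\qedhere
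\end{align*}
\end{proof}

\end{document}
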